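# Oracle bounds and a polynomial-time algorithm for weighted votes of classification trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a polynomial-time classifier that competes with all weighted votes of axis-parallel decision trees, in any fixed dimension $d$ and under any distribution. For every $\varepsilon>0$, its expected error is $O\big(k^\varepsilon(\mathbf{err}(f)+k\log^2 n/n)\big)$ for every vote $f$ with $k$ leaves in total. No margin condition or bound on the weights is needed. Noise-free votes are therefore learned from $O(k^{1+\varepsilon})$ examples. Order $k$ is necessary, and an equivalent single tree may need order $k^d$ leaves. The main tool is a rescaling procedure for sparse features whose loss is subpolynomial in the number of features.

## 1 General setup

### 1.1 Introduction

Blanchard, Schäfer and Rozenholc [1] obtained both an oracle bound and an exact algorithm for a single dyadic tree. Their algorithm uses two facts: each observation belongs to few dyadic bins, and the criterion is additive over the leaves. The tree classifiers used in practice, such as forests and boosted ensembles, are votes of many trees. For votes the first fact survives and the second does not. We show that the first is enough to attain the optimal exponent of the sample size in polynomial time.

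Section 2 states the results. Section 3 describes the procedure behind them, which predicts one missing label from the others. The main proofs are in the appendix.

### 1.2 Related work and novelty of the approach

Oracle bounds for optimal single trees are given in [1–4]. A vote with $k$ leaves can be rewritten as one tree, but this may take order $k^d$ leaves, as for the conjunction of $d$ striped trees. Guarantees for boosting depend on the margin [5]. For a majority of $T$ trees with $L$ leaves each they ask for about $T^2L$ examples rather than $TL$, and they deteriorate further for general weights. Recent regression bounds for ensembles likewise depend on the size of the weights [6]. Unions of boxes can be treated by greedy covering [7]. To our knowledge, no efficient method with a nearly linear sample size was known for general votes.

A closely related problem is to learn halfspaces over $p$-dimensional vectors with $r$ nonzero entries. Nearly linear sample sizes are known for $r=2$ [8, 9]. For $r=3$, the efficient noise-tolerant method of [9] uses about $p^2$ examples. Corollary 1 covers every fixed $r$, with a multiplicative error guarantee.

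Several ingredients come from earlier work:

- Rescaling the observations to create a margin goes back to Forster [10]; see also [11, 12]. Its loss is polynomial in the number of features, which is too much here.
- Our potential argument resembles those for matrix scaling [13]. Lemma 2 adapts random-walk decompositions of graphs [14].
- Enlarging a dictionary to repair ill-conditioning appears in [15].
- We use range decompositions [16], smooth boosting [17] and sample compression [18]. Bounded noise is treated with abstaining rules, as in [19].

The new part is Propositions 3 and 4. They show that, for sparse features, the rescaling only has to act on very few directions in each of a family of clusters.

### 1.3 Goals

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in[0,1]^d\times\{1,\ldots,t\}$ with arbitrary law $P$. We write $\mathbf{err}(f)=P(f(X)\ne Y)$, and code the labels as $\pm1$ when $t=2$.

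*Polynomial time* means at most $Cn^{C_0}$ operations, both for training and for each prediction. The exponent $C_0$ is absolute, while $C$ may depend on fixed parameters such as $d,t,\varepsilon$. The inputs are accessed only through comparisons of coordinates.

### 1.4 Votes of decision trees

Take finitely many decision trees with axis-parallel splits at arbitrary positions. Give each leaf $b$ a score vector $v_b\in\mathbb R^t$. The associated *vote* is

$$f(x)=\operatorname*{Arg\,Max}_{y}\ \sum_b v_{b,y}\,\mathbb I_{\{x\in b\}},$$

with ties resolved in favor of the smallest class. Its size $|f|$ is the total number of leaves. The *duel* of $f$ between classes $y<y'$ chooses $y$ when the score of $y$ is at least that of $y'$. Wherever $f$ is correct, so are all duels involving the true class.

### 1.5 Bin systems

A *bin system of order $r$* on a set $\Omega$ of $m$ points is a family of $r$ partitions $\mathcal B_1,\ldots,\mathcal B_r$ of $\Omega$. Their pieces are called bins.

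**Lemma 1.** *For fixed $d$ and $\theta\in(0,1/4)$ there is an $r$ such that, for large $m$, the following holds. From any $m$ inputs one can compute a bin system of order $r$ in which every duel of every vote of size at most $m^{1-2\theta}$ is the sign of a nowhere vanishing combination of at most $m^{1-\theta}$ bin indicators.*

*Proof.* Replace each coordinate by its rank in $\{0,\ldots,m-1\}$, giving equal values equal ranks. Put $j=\lceil2d/\theta\rceil$ and $B=\lceil m^{1/j}\rceil$. Every interval of ranks is a disjoint union of at most $2Bj$ $B$-adic intervals with lengths in $\{1,B,\ldots,B^{j-1}\}$. Products of such intervals form $r=j^d$ partitions, and each box splits into $O(m^{\theta/2})$ of their bins. Ties are removed by adding a small multiple of the indicator of the whole cube. □

## 2 Theoretical results

### 2.1 Fixed sample with one missing label

**Theorem 1.** *Fix $r$, $\theta\in(0,1/4)$ and $0\le\eta<\eta_0\le1$. There is a deterministic polynomial-time procedure which receives a bin system of order $r$ on $m$ points, one point $x$, and the labels of the other points, and returns $h(x)\in[-1,1]$. For large $m$ it has the following property.*

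*Let the labels $y(x)\in\{-1,1\}$ be independent with means $\mu(x)$. Suppose that some real combination $f$ of at most $m^{1-\theta}$ bin indicators satisfies*

$$\mu(x)f(x)\ge\eta_0|f(x)|>0 \tag{1}$$

*at all but $m^{1-\theta}$ points. Then*

$$E\Big[\frac1m\sum_{x\in\Omega}\big(y(x)h(x)-\eta|h(x)|\big)\Big]\ge m^{-\theta}.$$

Deterministic labels correspond to $\mu=y$ and $\eta_0=1$.

A *base rule of order $m$* consists of a list of $m-1$ labeled examples and a position in $\{1,\ldots,m\}$. It inserts its argument at that position, builds the bin system of Lemma 1, and returns the value given by Theorem 1.

### 2.2 Model selection via penalization

Fix $\varepsilon\in(0,1]$ and take $\theta=\varepsilon/8$, $\eta=0$, $\eta_0=1$. For each pair of classes, retain the $n'$ observations with those labels, coded as $\pm1$. If $n'=0$, use a constant duel.

For each $2\le m\le n$ and $1\le\nu\le n'$, put $\zeta=m^{-\theta}/4$ and $T_m=\lfloor2\zeta^{-2}\log n\rfloor+1$. Starting from $g=0$, repeat the following $T_m$ times.

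1. Among probability vectors on the retained observations with entries at most $1/\nu$, find the $Q$ attaining
$$\Psi(g)=\max_Q\Big\{-\sum_iQ_i\log Q_i-\sum_iQ_iY_ig(X_i)\Big\}. \tag{2}$$
2. Draw $n^2$ base rules of order $m$, with examples i.i.d. from $Q$ and uniform positions. Let $h$ be the one with the largest *edge* $\sum_iQ_iY_ih(X_i)$. Replace $g$ by $g+\zeta h$.

Select the pair $(m,\nu)$ minimizing

$$\#\{\text{training errors of }\operatorname{sign}g\}+mT_m\log n. \tag{3}$$

The estimator $\widehat f$ outputs the class that wins all its duels, or class 1 if there is none.

### 2.3 Oracle inequalities

**Arbitrary distributions.**

**Theorem 2.** *The estimator $\widehat f$ is computable in polynomial time. There is a constant $C=C(d,t,\varepsilon)$ such that, for every $P$ and every $n\ge2$,*

$$E\big[\mathbf{err}(\widehat f)\big]\le C\inf_f\ |f|^{\varepsilon}\Big(\mathbf{err}(f)+\frac{|f|\log^2n}{n}\Big),$$

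*where the infimum is over all votes.*

Trees with $k$ leaves already shatter $k$ points. For $k\le n$, no method can therefore improve on order $k/n$ in the noise-free case.

**Identifiable majority class.** For $t=2$, the identifiability condition of [1] reads

$$\big|E[Y|X]\big|\ge\eta_0\quad\text{almost surely}. \tag{4}$$

It allows a constant level of noise, at which Theorem 2 says nothing for large votes.

**Theorem 3.** *Fix $d$ and $\eta_0,\varepsilon\in(0,1]$. There is a polynomial-time randomized classifier $\widetilde f$ with the following property for large $n$. If (4) holds and the Bayes classifier is a vote of size at most $n^{1-\varepsilon}$, then*

$$E\big[\mathbf{err}(\widetilde f)\big]\le\frac{1-\eta_0}{2}+\varepsilon.$$

When (4) holds with equality, the first term is the Bayes error. In general it is unlikely that the Bayes error can be reached, as an adaptation of ideas from [9, 20] shows.

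Let $\xi:\{1,\ldots,N\}\to\{-1,1\}$ be uniformly random. A noisy $a$-XOR sample consists of $a$ independent uniform indices and the product $b$ of their signs, flipped with probability $1/4$. The *$a$-XOR assumption* states that no polynomial-time test distinguishes $O(N^{a/3})$ such samples, with constant advantage, from samples with independent uniform $b$. Known efficient tests need about $N^{a/2}$ samples; see [21].

**Proposition 1.** *Let $d\ge6$ be even and make the $(d-1)$-XOR assumption. Consider the distributions satisfying (4) with $\eta_0=1/(4d)$ whose Bayes classifier is a vote of size at most $d\,n^{3/(d-1)}$. No polynomial-time estimator has excess error tending to zero uniformly over these distributions.*

*Proof.* Insert a fresh uniform index at a uniform position in each sample, obtaining a point $X$ of the grid $\{1,\ldots,N\}^d$. With probability $1/2$ put $Y=-b$. Otherwise let $Y$ be an independent sign with mean $(1-1/d)/2$. For XOR samples,

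$$E[Y|X=x]=\frac14\Big(1-\frac1d-\frac1d\sum_j\prod_{i\ne j}\xi(x_i)\Big).$$

This equals $-\eta_0$ if all $\xi(x_i)=1$, and is at least $\eta_0$ otherwise. The Bayes classifier is thus a vote of $d$ trees with $N$ leaves each. With probability tending to one, it improves on the constant $+1$ by $\eta_02^{-d}-o(1)$.

For uniform $b$, the constant $+1$ is optimal. Training on $n=\lceil N^{(d-1)/3}\rceil$ samples and comparing with this constant on $n$ others would distinguish the two cases. □

**Application to sparse halfspaces.**

**Corollary 1.** *Theorems 2 and 3 hold for binary halfspaces over the vectors of $\{-1,0,1\}^p$ with at most $r$ nonzero entries. Here $|f|$ is one plus the number of nonzero weights. The constants in the error bounds depend on $r$ in place of $d$, and not on $p$.*

*Proof.* Let $\mathcal B_i$ group the points by the position and sign of their $i$-th nonzero entry, and add the trivial partition. A halfspace $f$ then uses at most $2r|f|$ bins. This replaces Lemma 1, which is the only property of binary votes used in the proofs. □

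## 3 Implementation of the estimator

**Principle and naive approach.** A linear program over all bins can fit the labels using singleton bins, and then predicts nothing. Discarding the small bins restores generalization, but some labels then disagree with the remaining rule. If $p$ bins remain, Forster's rescaling guarantees a margin on only about a fraction $1/p$ of the points. This can be far smaller than the fraction of disagreeing labels. We use the bounded overlap of the bins to replace $p$ by $m^{o(1)}$.

**Regular subset.** Put $q=2^r$. A *type* is a nonempty subset of $\{1,\ldots,r\}$. For a partition $\Pi_L$ of a set $R$, let $A_L$ be the orthogonal projector of $\mathbb R^R$ that averages over its pieces. We call these pieces *$L$-cells*.

**Lemma 2.** *One can compute in polynomial time a set $R\subset\Omega$ with $|R|\ge m^{1-\theta/4}/2$, and a partition $\Pi_L$ of $R$ for each type $L$, such that:*

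*(a) $\Pi_{\{i\}}$ is the trace of $\mathcal B_i$ on $R$, and $\Pi_I$ refines $\Pi_L$ whenever $I\subset L$;*

*(b) the sizes of any two cells of the same type differ by a factor at most $\Theta$;*

*(c) $(A_IA_J)^\tau\le\Theta A_{I\cup J}$ entrywise, for all types $I,J$.*

*Here $\tau=O(\log\log m)$ and $\Theta=(\log m)^{O(1)}$.*

Discard each partition $\mathcal B_i$ that has a cell of size less than $m^{\theta/4}$ on $R$, and let $r$ and $q$ refer to the remaining ones. If none remains, return $0$. Let $V_L$ be the span of the indicators of the $\{i\}$-cells with $i\in L$.

**Rescaling-based approach.** We write $\preceq$ for the semidefinite order and $F^+$ for the pseudoinverse. Define

$$\Lambda_l=(18q^2)^{l-1},\qquad \kappa=\frac1{64q^2\Lambda_r},\qquad\lambda_l=\kappa^{r+1-l},$$

$$\varphi_\lambda(z)=\frac z{z+\lambda},\qquad\chi_l(z)=\frac{z^j}{z^j+\Lambda_l^j}\quad\text{with } j=\lceil\log_2m\rceil.$$

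The algorithm maintains positive weights $w$ on $R$ and positive semidefinite matrices $K_L$, block diagonal along $\Pi_L$. Throughout, $F_L=\sum_{I\subset L}K_I$.

> **Initialization:** $w=1$, $K_{\{i\}}=A_{\{i\}}$, and $K_L=0$ for $|L|\ge2$.
>
> **Loop on steps, $s=1,\ldots,m^2$:**
>
> 1. **Loop on types $L$, by increasing size $l$:**
>    - Put $G_L=\varphi_{\lambda_l}(F_L)$ and $\widehat H_L=\sum_{I\subsetneq L}\widehat K_I$.
>    - Put $K_L^\circ=G_L$ if $l=1$, and $K_L^\circ=\chi_l(G_L\widehat H_L^+)G_L$ otherwise.
>    - Round to a block diagonal $\widehat K_L$ with $K_L^\circ\preceq\widehat K_L\preceq K_L^\circ+G_L/m$.
> 2. With $c_L$ the $L$-cell of $x$ and $0/0=0$, put
> $$\rho(x)=1+\sum_L|c_L|\,\widehat K_L(x,x)\big/\operatorname{tr}(\widehat K_L|_{c_L}).$$
> 3. Let $D$ be diagonal, with $D(x,x)$ the largest power of two not exceeding $\rho(x)^{-1/2}$.
> 4. Replace $w$ by $Dw$ and each $K_L$ by $D\widehat K_LD$.
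>
> **Endloop on $s$.**

Denote the values after $s$ steps by $w^s,K_L^s,F_L^s$. Let $W$ be the maximum of $1$ and the traces of all blocks of all $\widehat K_L$ encountered. By construction,

$$\|K_L^s\|\le2,\qquad |K_L^s|\le WA_L\ \text{ entrywise}. \tag{5}$$

By induction, $F_L$, $G_L$ and (for $|L|\ge2$) $\widehat H_L$ all have range $wV_L$.

**Prediction.** For $F\succeq0$, put $N_F(g)^2=\langle g,F^+g\rangle$ on the range of $F$, and $N_F=+\infty$ elsewhere. For an $L$-cell $c$ and $0\le s\le m^2$, define the score

$$\mathrm{sc}_{L,c,s}(y)=\max_{g\text{ supported on }c}\Big\{\langle y,g\rangle-\eta\|g\|_1-\tfrac12N_{F_L^s}(g)^2\Big\}\ge0. \tag{6}$$

The maximizer has the form $F_L^s\big((y-v)\mathbb I_c\big)$ with $\|v\|_\infty\le\eta$. By (5), it is bounded pointwise by $2qW$.

To predict at $x\in R$, replace the missing label by $0$. For each type $L$, take the $L$-cell $c$ containing $x$. Let $h_L(x)$ be the average over $s$ of the maximizers of (6), evaluated at $x$, with weights proportional to $\exp(\mathrm{sc}_{L,c,s}/\sqrt{|c|})$. Return

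$$h(x)=\frac1{2q^2W}\sum_Lh_L(x).$$

For $x\notin R$, return $0$.

**Proposition 2.** *The procedure runs in time polynomial in $m$, with an absolute exponent.*

*Proof.* Let the columns of $B_L$ be a basis of $V_L$ consisting of bin indicators. Identifying $w$ with a diagonal matrix, store each matrix of type $L$ as $wB_LCB_L^\top w$.

Induction gives $K_{\{i\}}^s\succeq3^{-s}wA_{\{i\}}w$, so that

$$G_L/m\succeq3^{-s}(2q+1)^{-1}m^{-2}\,wB_LB_L^\top w.$$

We can therefore round $C$ to $O(m^2)$ binary places, after adding a small multiple of the identity, within the allowed tolerance. Since $\rho\le qm$, all weights are at least $m^{-O(m^2)}$. The entries of $C$ then have $O(m^2\log m)$ bits.

Each step consists of rational matrix operations on these data. Problem (6) is a convex quadratic program, solvable in polynomial time [22]. Exponentials are only needed to inverse polynomial accuracy. □

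## 4 Discussion and future directions

Theorem 2 shows that, in fixed dimension, the exponent of the sample size needed to learn a vote does not increase when one requires polynomial time. Theorem 3 gives the same conclusion under uniform label noise. Proposition 1 indicates that the excess-error bound of [1] cannot be extended to votes under identifiability alone.

The method is not practical: its constants grow very quickly with $d$ and $1/\varepsilon$. Its output is built from base rules and is not itself a forest. We do not know whether the factor $|f|^\varepsilon$ can be made polylogarithmic, or how fast the dimension may grow.

## A Proofs of Theorems 1–3

Constants depend only on the fixed parameters, and $m$ is large. A quantity is *moderate* if it is at most $\exp((\log\log m)^C)$ for a constant $C$. Moderate quantities are $m^{o(1)}$. They remain moderate under a bounded number of sums, products and $\tau$-th powers.

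### A.1 The regular subset

*Proof of Lemma 2.* Put $e_0=1/\lceil4q/\theta\rceil$ and $\Gamma=8q(1+\log_2m)$. Two points are *$L$-adjacent* if they share a bin of some $\mathcal B_i$ with $i\in L$. For $U\subset\Omega$, let $m_L(U)$ be the largest size of a connected component of $U$ under this relation. Define

$$\mathcal P(U)=|U|\prod_Lm_L(U)^{-e_0}.$$

Start with $R=U=\Omega$, and write $m_L=m_L(U)$. The $L$-cells are the traces on $R$ of the $L$-components of $U$, so (a) always holds. For nonempty $H\subset R$, let $H^L\supset H$ be its $L$-neighborhood in $R$. Call $H$ *$L$-isolated* if

$$|H^L|\le\Gamma^{-1}|H|(m_L/|H|)^{e_0}.$$

We test a polynomial list of candidates, specified below. Whenever one is $L$-isolated, record $(L,H)$, remove $H^L$ from $R$, and recompute the list.

*Restarts.* Suppose $|R|$ falls below $|U|/2$. Classify the records by $L$ and by $j=\lfloor\log_2|H|\rfloor$. One class accounts for at least $4|U|/\Gamma$ removed points. The union $U'$ of its sets therefore has size at least $4|U|(2^j/m_L)^{e_0}$.

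Distinct sets in this class are not $L$-adjacent, so $m_L(U')<2^{j+1}$. No other $m_I$ increases, and hence $\mathcal P(U')\ge2\mathcal P(U)$. Restart with $R=U=U'$. There are $O(\log m)$ restarts, and at all times $|U|\ge\mathcal P(\Omega)\ge m^{1-\theta/4}$.

*Cell sizes.* The candidates include all $L$-cells $c$, for which $c^L=c$. At termination, therefore, $m_L\Gamma^{-1/e_0}<|c|\le m_L$.

*Mixing.* Put $\tau=1+\lceil(4/e_0)\log\log m\rceil$. For each $I,J$ and $x\in R$, apply $A_I$ and $A_J$ alternately $\tau$ times to $\mathbb I_{\{x\}}$. For consecutive resulting vectors $p,p'$, the sets $H_a=\{\min(p,p')>a\}$ are candidates of type $L=I\cup J$.

One of $p,p'$ is constant on $I$-cells and the other on $J$-cells. Thus $H_a^L\subset\{\max(p,p')>a\}$. Also $|H_a|\le1/a$. Put $v=m_L\|p\|^2\in[1,m]$ and $a_0=\sqrt v/m_L$. At termination, for $a>a_0$,

$$|H_a|\le\Gamma v^{-e_0/2}\,|\{\max(p,p')>a\}|.$$

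Since $\|\max(p,p')\|^2\le2\|p\|^2$, integration against $2a\,da$ gives

$$\|\min(p,p')\|^2\le2a_0+2\Gamma v^{-e_0/2}\|p\|^2\le4\Gamma v^{-e_0/2}\|p\|^2.$$

Now $\|p'\|^2=\langle p,p'\rangle\le\|\min(p,p')\|\,\|\max(p,p')\|$, so $m_L\|p'\|^2\le\Gamma v^{1-e_0/4}$. The last vector therefore has squared norm at most $\Theta/m_L$, with $\Theta=3\Gamma^{4/e_0}$.

Each entry of $(A_IA_J)^\tau$ is an inner product of two such vectors, and vanishes between different $L$-cells. This proves (c). □

Let $\omega\ge0$ be nonzero and constant on $I$-cells. Jensen's inequality for the spectral measure of $A_IA_JA_I$, followed by (c), gives

$$\|A_J\omega\|\le\|\omega\|\left(\Theta\,\frac{\|A_{I\cup J}\,\omega\|^2}{\|\omega\|^2}\right)^{1/(2\tau)}. \tag{7}$$

**Lemma 3.** *Let $\delta\le1$ with $1/\delta$ moderate. Every $S_1\subset R$ is contained in a set $S$, larger by at most a moderate factor, such that each cell $c$ either lies in $S$ or satisfies $|c\cap S|\le\delta|c|$.*

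*Proof.* Put $\delta_1=\delta$ and $\delta_l=\Theta^{-1}(\delta_{l-1}^2/4q)^{2\tau}$. Start from $S=S_1$. While some $L$-cell $c\not\subset S$ has $|c\cap S|>\delta_{|L|}|c|$, add such a cell with $|L|$ as large as possible. Let $v_I$ be the total size of the added $I$-cells.

When an $I$-cell is added, at least a fraction $\delta_{|I|}$ of it is already covered. The covering comes from $S_1$, from types $J\subsetneq I$, and from types $J$ incomparable with $I$.

Fix an incomparable $J$ and put $L=I\cup J$. In each $L$-cell containing an added $I$-cell, collect the $J$-cells added before the last such $I$-cell. By the priority rule, they occupy at most a fraction $\delta_{|L|}$ of that $L$-cell. Apply (7) to the indicator of all the collected cells. It shows that they meet the added $I$-cells in at most $(\Theta\delta_{|L|})^{1/(2\tau)}\sqrt{v_Iv_J}$ points. Hence

$$\delta_{|I|}v_I\le|S_1|+\sum_{J\subsetneq I}v_J+\sum_{J\text{ incomparable}}\frac{\delta_{|I\cup J|-1}^2}{4q}\sqrt{v_Iv_J}.$$

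Take $I$ attaining $v=\max_J\delta_{|J|}^2v_J$. The left side is $v/\delta_{|I|}$, and each sum on the right is at most $v/(4\delta_{|I|})$. Thus $v\le2|S_1|$ and $|S|\le(1+2q\delta_r^{-2})|S_1|$. □

### A.2 The traces remain moderate

Call a matrix *$L$-flat* if its entries are bounded in absolute value by those of a moderate multiple of $A_L$. For a positive semidefinite matrix that is block diagonal along $\Pi_L$, it suffices to check the diagonal.

**Lemma 4.** *Let $j$ and $a>0$ be constants. For $i\le j$, let $K_i\succeq0$ be $I_i$-flat with norm at most $2$, and put $L=\bigcup_iI_i$. On each $L$-cell, the product $K_1^{1/2}\cdots K_j^{1/2}$ has a moderate number of singular values above $a$.*

*Proof.* To *truncate* a matrix is to delete its singular values below a small constant $a'$. This changes it by at most $a'$ in operator norm and does not increase its norm. The truncation of $K_i^{1/2}$ lies between $0$ and $K_i/a'$, so it is $I_i$-flat.

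Let $Z$ be $I$-flat and $Z'$ be $J$-flat, both with factor $\beta$ and of bounded norm. Put $M=ZZ'$. By Lemma 2(c),

$$|(MM^\top)^\tau|\le\beta^{4\tau}\Theta A_{I\cup J}\quad\text{entrywise}.$$

The projector $P$ onto the retained left singular vectors satisfies $P\preceq(MM^\top/a'^2)^\tau$, and is therefore $(I\cup J)$-flat. The same holds for the corresponding right projector $P'$. The truncation $PMP'$ has entries at most $\|M\|\sqrt{P(x,x)P'(x',x')}$, so it is flat too.

Multiply the truncated factors one at a time, truncating after each multiplication. For $a'$ small enough, this gives an $L$-flat matrix within $a/2$ of the product. Its squared Frobenius norm on each cell is moderate, and Weyl's inequality concludes. □

The next lemma says that, apart from a few directions, the small eigenvalues of a sum can be corrected by treating its proper subsums separately.

**Lemma 5.** *Let $|L|\ge2$ and let $1/\lambda$ be a constant positive integer. For each type $I\subsetneq L$, let $K_I\succeq0$ be $I$-flat with norm at most $2$. Put*

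$$H=\sum_{I\subsetneq L}K_I,\qquad \Sigma=\sum_{I\subsetneq L}\varphi_\lambda(F_I).$$

*Then $\varphi_\lambda(H)\preceq3q\Sigma/\lambda$. Moreover, $\varphi_\lambda(H)\preceq3q\Sigma+Q$, where $Q\succeq0$ is block diagonal with moderate rank on each $L$-cell.*

*Proof.* All spectra lie in $[0,2q]$, so $H\preceq\sum_{I\subsetneq L}F_I\preceq(2q+1)\Sigma$. Together with $\varphi_\lambda(H)\preceq H/\lambda$, this gives the first claim.

The polynomial $p(z)=1-(1-z/2q)^{2q/\lambda}$ satisfies $\varphi_\lambda\le p\le2\varphi_\lambda$ on $[0,2q]$. Expand

$$p(H)+\sum_{I\subsetneq L}(-1)^{|L\setminus I|}p(F_I) \tag{8}$$

into words $K_{I_1}\cdots K_{I_j}$. By inclusion–exclusion, only words with $\bigcup_iI_i=L$ remain. They have length at least two, since each $I_i$ is a proper subset of $L$.

Let $\Phi$ be the row of blocks $(K_I^{1/2})_{I\subsetneq L}$, so that $\Phi\Phi^\top=H$. Extracting a square root at both ends of each word writes (8) as $\Phi Z\Phi^\top$. Here $Z$ is symmetric, and its blocks are fixed linear combinations of products covered by Lemma 4.

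Thus $Z$ has a moderate number of eigenvalues above $1$ on each $L$-cell, and $\Phi Z\Phi^\top\preceq H+Q$. Since each $p(F_I)\succeq0$,

$$\varphi_\lambda(H)\preceq p(H)\preceq2\Sigma+H+Q\preceq3q\Sigma+Q.\qquad\square$$

**Proposition 3.** *The number $W$ is moderate. At every step and for every type $L$,*

$$G_L\preceq\Lambda_{|L|}\sum_{I\subset L}\widehat K_I. \tag{9}$$

*Proof.* For $|L|=1$, inequality (9) is immediate and each block has rank one and norm at most $2$. Let $l=|L|\ge2$. Assume both claims for smaller types at all steps, so that their matrices $K_I^s$ are flat. We work on one $L$-cell.

For two positive semidefinite matrices with the same range, let $\sigma_i(G,H)$ be the $i$-th largest eigenvalue of $GH^+$ on that range. Put $\sigma_i^s=\sigma_i(G_L,\widehat H_L)$ at step $s$, and $\sigma_i^0=0$. Simultaneous diagonalization gives

$$G_L=\sum_ie_ie_i^\top,\qquad\widehat H_L=\sum_i\frac{e_ie_i^\top}{\sigma_i^s},\qquad K_L^\circ=\sum_i\chi_l(\sigma_i^s)e_ie_i^\top.$$

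We have $\|e_i\|\le1$ because $\|G_L\|\le1$. The inequality $z(1-\chi_l(z))\le\Lambda_l$ proves (9). Since $\chi_l(z)\le1/m$ for $z\le\Lambda_l/2$,

$$\operatorname{tr}\widehat K_L\le2+\#\{i:\sigma_i^s>\Lambda_l/2\}. \tag{10}$$

To bound this count, let $F=F_L^{s-1}$ and $H=F-K_L^{s-1}$. Put $\lambda=\lambda_{l-1}$ and $H_1=\varphi_\lambda(H)$. Rescaling by $D$ preserves generalized eigenvalues, and $\widehat K_L\preceq2G_L$ at every step. Therefore $\sigma_i(F,H)\le1+2\sigma_i^{s-1}$.

On the common range, $G_L^{-1}=1+\lambda_lF^{-1}$ and $H_1^{-1}=1+\kappa\lambda_lH^{-1}$. The min–max principle gives

$$\sigma_i(G_L,H_1)\le\max\{1,\kappa(1+2\sigma_i^{s-1})\}. \tag{11}$$

Put $a=3q^2\Lambda_{l-1}=\Lambda_l/6$. For $I\subsetneq L$, inequality (9) gives $\varphi_\lambda(F_I)\preceq G_I\preceq\Lambda_{l-1}\widehat H_L$. By Lemma 5, all $\sigma_i(H_1,a\widehat H_L)$ are at most $1/\lambda$. At most $b$ of them exceed $1$, where $b$ is moderate and independent of $s$.

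Diagonalize $H_1$ and $a\widehat H_L$ simultaneously, and let $H_2$ be their coordinatewise minimum. Then $\det H_1/\det H_2\le\lambda^{-b}$. Hence the numbers

$$\epsilon_i^s=\log\frac{\sigma_i(G_L,H_2)}{\sigma_i(G_L,H_1)}$$

are nonnegative, and their sum over $i$ is at most $b\log(1/\lambda)$. Also $\sigma_i^s\le a\,\sigma_i(G_L,H_2)$.

Set $z_i^s=\log\max\{1,\sigma_i^s/a\}$. Since $3a\kappa\le1/e$, inequality (11) yields

$$z_i^s\le(z_i^{s-1}-1)_++\epsilon_i^s,\qquad z_i^0=0.$$

Suppose $z_i^s>1$, and let $s-j$ be the last earlier time at which $z_i\le1$. The sum of $\epsilon_i$ over the last $j$ steps then exceeds $j$. For $h=\lceil\log_2j\rceil$, its sum over the last $\min(2^h,s)$ steps therefore exceeds $2^{h-1}$.

For each $h$, at most $2b\log(1/\lambda)$ indices $i$ can have this property. There are $O(\log m)$ values of $h$, so the count in (10) is moderate. □

### A.3 Many cells have a large score

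Call an $L$-cell $c$ *good* if $\mathrm{sc}_{L,c,s}(\mu)\ge\gamma|c|$ for some $s$.

**Proposition 4.** *There are $\gamma$ and $\Xi$, with $1/\gamma$ and $\Xi$ moderate, for which the following holds. If some $f\in V_{\{1,\ldots,r\}}$ satisfies (1) on $R\setminus S_0$, then $S_0$ and the good cells together cover at least $|R|/\Xi$ points.*

*Proof.* Put $\Delta=\eta_0-\eta$, and define $\alpha_l,\delta,\gamma$ by

$$\alpha_1=\frac{\kappa}{4q\sqrt W},\quad\alpha_{l+1}=\frac{\alpha_l}{\sqrt\Theta}\Big(\frac{\Delta\alpha_l}{8q\sqrt W}\Big)^\tau,\quad\sqrt{W\delta}=\frac{\Delta\alpha_r}{8q},\quad\sqrt{2\gamma}=\frac{\Delta\alpha_r}4.$$

Their inverses are moderate. Apply Lemma 3 to the union of $S_0$ and the good cells. It suffices to show that the resulting set $S$ has more than $|R|/2$ points. Suppose it does not.

Only the signs of $f$ outside $S_0$ matter. Prescribing them, with $|f|\ge1$ there, is a feasible system of at most $m$ linear inequalities with coefficients in $\{0,\pm1\}$. By Cramer's rule we may take a solution whose bin coefficients are at most $m!$ in absolute value.

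Write $F^s=\sum_LK_L^s$ and define

$$M_s=\min\{N_{F^s}(u):u=w^sf\text{ on }R\setminus S\}.$$

Then $0<M_s<\infty$ and $M_0\le m^{O(m)}$. We show that $M_s$ must decrease faster than the weights allow.

*The minimizer has small norm.* Fix $s$, and let $u$ be a minimizer divided by $M_s$. Write

$$u=\sum_Jg_J,\qquad g_J=(K_J^s)^{1/2}\beta_J,\qquad\sum_J\|\beta_J\|^2=1.$$

By minimality, $\beta_J$ vanishes on the $J$-cells contained in $S$. The function $b_J=(A_J\beta_J^2)^{1/2}$ is constant on $J$-cells and has norm at most $1$. By (5) and the choice of $S$,

$$|g_J|\le\sqrt W\,b_J,\qquad\|g_J\mathbb I_S\|\le\sqrt{W\delta}. \tag{12}$$

Let $z=|u|\mathbb I_{R\setminus S}$. We claim that $\|z\|^2\le\kappa/4$. Otherwise, the bound $\|z\|^2\le\sqrt W\sum_J\|A_Jz\|$ shows that $\|A_Jz\|\ge\alpha_1$ for some $J$. Choose $L$ maximal subject to $\|A_Lz\|\ge\alpha_{|L|}$, and put

$$\omega=A_Lz,\qquad a=\|\omega\|,\qquad g=\sum_{J\subset L}g_J.$$

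For $J\not\subset L$, maximality gives $\|A_{L\cup J}\,\omega\|<\alpha_{|L|+1}$. By (7) and (12),

$$\langle\omega,|g_J|\rangle\le\sqrt W\|A_J\omega\|\le\Delta a^2/(8q).$$

For $J\subset L$, inequality (12) gives $\langle\omega,|g_J|\mathbb I_S\rangle\le\Delta a^2/(8q)$.

The function $\mu g-\eta|g|$ is at least $\Delta z-2|u-g|$ outside $S$, by (1). On $S$ it is at least $-2|g|$. Since $\langle\omega,z\rangle=a^2$, we obtain

$$\langle\omega,\mu g-\eta|g|\rangle\ge\tfrac34\Delta a^2. \tag{13}$$

On the other hand, $g$ vanishes on the $L$-cells contained in $S$, and the other $L$-cells $c$ are not good. Optimizing (6) over positive multiples of $g\mathbb I_c$ gives

$$\sum_{x\in c}(\mu g-\eta|g|)(x)\le\sqrt{2\gamma|c|}\;N_{F_L^s}(g\mathbb I_c).$$

Also $\sum_cN_{F_L^s}(g\mathbb I_c)^2\le1$. By Cauchy–Schwarz, the left side of (13) is at most $\sqrt{2\gamma}\,a\le\Delta a^2/4$. This contradiction proves the claim.

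By (12), $\|u\mathbb I_S\|^2\le q^2W\delta\le\kappa/4$. Consequently $\|u\|^2\le\kappa$.

*Decrease of $M_s$.* Apply (9) to the largest type, for which $\lambda_r=\kappa$. With $D$ the rescaling at step $s+1$,

$$\frac{M_{s+1}^2}{M_s^2}\le N_{F^{s+1}}(Du)^2\le\Lambda_r\big(\|u\|^2+\kappa N_{F^s}(u)^2\big)\le2\Lambda_r\kappa=\frac1{2(4q)^2}. \tag{14}$$

*Decrease of the weights.* The average of $\rho$ over $R$ is at most $q$, and $D(x,x)^{-2}\le4\rho(x)$. The inequality of arithmetic and geometric means gives

$$\prod_{x\in R}w^s(x)^2\ge(4q)^{-s|R|}.$$

All weights are at most $1$, and $|R\setminus S|\ge|R|/2$. Some $x\notin S$ therefore has $w^s(x)^2\ge(4q)^{-2s}$. Since $|f(x)|\ge1$ and $\|F^s\|\le2q$, it follows that $M_s^2\ge(4q)^{-2s}/(2q)$.

Combined with (14), this gives $2^s\le2qM_0^2\le m^{O(m)}$, which fails for $s=m^2$. □

### A.4 Conclusion of the proofs

*Proof of Theorem 1.* Let $S_0$ consist of the points of $R$ where (1) fails, together with those lying in a bin of a discarded partition that is used by $f$. By Lemma 2,

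$$|S_0|\le m^{1-\theta}(1+\Theta m^{\theta/4})\le4\Theta m^{-\theta/2}|R|.$$

Outside $S_0$, the function $f$ is a nonvanishing combination of retained bins. In particular some partition is retained. By Proposition 4, the good cells cover at least $|R|/(2\Xi)$ points.

All cells have size at least $m^{\theta/4}$. By (5) and Hoeffding's inequality, with probability at least $1/2$,

$$\|K_L^s(y-\mu)\|_\infty\le Wm^{-\theta/9}\quad\text{for all }L,s.$$

Now $\sqrt{2\,\mathrm{sc}_{L,c,s}(y)}$ is the maximum of $\langle y,g\rangle-\eta\|g\|_1$ over the $g$ supported on $c$ with $N_{F_L^s}(g)\le1$. On the above event, replacing $\mu$ by $y$ changes it by at most $(2qWm^{-\theta/9}|c|)^{1/2}$. Every good cell then has $\max_s\mathrm{sc}_{L,c,s}(y)\ge\gamma|c|/2$. Scores are always nonnegative, so

$$E\sum_{L,c}\max_s\mathrm{sc}_{L,c,s}(y)\ge\frac{\gamma|R|}{8\Xi}. \tag{15}$$

Let $\bar h_L$ be computed like $h_L$, but with no label hidden. Concavity and the usual entropy bound for exponential weights give, for each $L$-cell,

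$$\sum_{x\in c}\big(y\bar h_L-\eta|\bar h_L|\big)(x)\ge\max_s\mathrm{sc}_{L,c,s}(y)-\sqrt{|c|}\log(m^2+1). \tag{16}$$

Hiding $y(x)$ changes each score by at most $2qW$. Let $g,g'$ be the maximizers before and after, and put $F=F_L^s$. Strong concavity gives

$$N_F(g-g')^2\le|g(x)-g'(x)|\le\sqrt{F(x,x)}\,N_F(g-g').$$

Hence $|g(x)-g'(x)|\le F(x,x)\le qWm^{-\theta/4}$. The exponential weights change by factors between $\exp(\pm4qWm^{-\theta/8})$. Thus $|h_L(x)-\bar h_L(x)|$ is at most a moderate multiple of $m^{-\theta/8}$.

Sum (16) over all types and cells, and use (15). The expectation of $\sum_x(yh-\eta|h|)(x)$ is at least $|R|$ divided by a moderate number, which exceeds $m^{1-\theta}$. □

*Proof of Theorem 2.* The running time follows from Proposition 2. Fix a vote $f$ of size $k$. Let $m$ be the larger of $\lceil k^{1/(1-2\theta)}\rceil$ and a sufficiently large constant. We may assume that $n$ is large and $m\le n$, since the bound is otherwise trivial.

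Condition on the sample, and let $e$ be the number of training errors of $f$. Fix a pair of classes and put $\nu=\lfloor4m^{2\theta}e\rfloor+1$. We show that, with probability at least $1-1/n$, some candidate of order $m$ makes fewer than $\nu$ errors. This is clear if $\nu>n'$.

Otherwise, each $Q$ in (2) gives mass at most $m^{-2\theta}/4$ to the errors of $f$. By Markov's inequality, $m$ draws from $Q$ contain at most $m^{1-\theta}$ such errors with probability at least $1-\zeta$. By Lemma 1, Theorem 1 and exchangeability, a random base rule has expected edge at least

$$4\zeta(1-\zeta)-\zeta\ge2\zeta.$$

Its edge is therefore at least $\zeta$ with probability at least $\zeta$. With probability at least $1-1/n$, every round finds such a rule.

Entropy is $1$-strongly concave in $\ell_1$, so

$$\Psi(g+\zeta h)\le\Psi(g)-\zeta\sum_iQ_iY_ih(X_i)+\zeta^2/2\le\Psi(g)-\zeta^2/2.$$

Since $\Psi(0)\le\log n$, the final value of $\Psi$ is negative. If $\nu$ observations had $Y_ig(X_i)\le0$, the uniform distribution on them would give $\Psi(g)\ge0$. This proves the assertion.

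The classifier $\widehat f$ is determined by a string of $\ell$ integers in $\{1,\ldots,n\}$ and the observations they index. The string lists the selected orders and the examples and positions of the base rules. By (3), with probability at least $1-t^2/n$, its number $\widehat e$ of training errors satisfies

$$\widehat e+\ell\log n\le Cm^{2\theta}(e+m\log^2n).$$

For a fixed string with $\ell\le n/2$, at least $n/2$ observations are independent of the classifier it describes. The multiplicative Chernoff bound and a union bound over strings give

$$n\,\mathbf{err}(\widehat f)\le4\widehat e+48\,\ell\log n$$

with probability at least $1-1/n$. This inequality is trivial for $\ell>n/2$. Take expectations, using $Ee=n\,\mathbf{err}(f)$, $m^{2\theta}\le Ck^\varepsilon$ and $m^{1+2\theta}\le Ck^{1+\varepsilon}$. □

*Proof of Theorem 3.* Take $\theta=\varepsilon/8$, $\eta=(\eta_0-\varepsilon/2)_+$ and $m=\lfloor n^{1-3\theta}\rfloor$. The Bayes classifier then has size at most $m^{1-2\theta}$.

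We build a list of base rules. On input $x$, a rule $h$ answers $\operatorname{sign}h(x)$ with probability $|h(x)|$, and otherwise passes $x$ to the next rule. Split the sample into $T=\lceil4m^\theta\log(4/\varepsilon)\rceil$ equal batches, one for each round.

In a given round, let $Q$ be the law of an example left undecided by the current list. It has the same conditional law of $Y$ given $X$ as $P$. Define the *gain* of a rule as $E_Q[Yh(X)-\eta|h(X)|]\le1$. By Lemma 1 and Theorem 1, a random base rule drawn from $Q$ has expected gain at least $m^{-\theta}$. Its gain is thus at least $m^{-\theta}/2$ with probability at least $m^{-\theta}/2$.

From the undecided examples of the batch, form $\lceil m^\theta\log^2m\rceil$ independent base rules. Append the one with the best empirical gain on $\lceil m^{2\theta}\log^2m\rceil$ further undecided examples. If there are too few examples, stop.

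A round needs $O(m^{1+\theta}\log^2m)=o(n/T)$ examples. By the Chernoff and Hoeffding bounds, the following hold in all rounds with probability $1-o(1)$:

- the procedure stops early only if the undecided mass is below $\varepsilon/4$;
- every appended rule has gain at least $m^{-\theta}/4$.

Such a rule decides at least a fraction $m^{-\theta}/4$ of the remaining mass. Its errors have $Q$-probability

$$\tfrac12E_Q\big[|h|-Yh\big]\le\tfrac{1-\eta}2E_Q|h|.$$

At the end the undecided mass is at most $\varepsilon/4$, and we label it arbitrarily. The expected error is at most $(1-\eta)/2+\varepsilon/4+o(1)$, which proves the theorem. □
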